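# Minimax imputation rates in the functional linear model with convex eigenvalues and missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the imputation of missing responses in functional linear regression when the only assumption on the covariance eigenvalues is convexity. In this setting Crambes and Henchiri state error rates that approach the parametric rate as the coefficient becomes smoother. We show that these rates are in general out of reach of every method, and we determine the minimax rates up to constants, for Gaussian noise and under an overlap condition. Suppose that $n$ bounded curves and on average $u$ responses are observed. The minimax error is then the usual nonparametric rate plus $(nu^2)^{-1/5}$, a term that smoothness does not reduce. For complete case methods the additional term is $u^{-3/5}+\sqrt{\kappa/u}$, where $\kappa$ measures the departure from missingness completely at random. We obtain the corresponding rates when the norm of the curve has a moment of any order $p\ge4$. For $p=4$ both rates are $u^{-1/2}$. A regularized principal components regression attains all these rates.

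*Keywords:* Functional linear model, Missing at random, Complete case analysis, Minimax lower bound, Inverse eigenvalue problem.

## 1. Introduction

Principal components regression has been a standard tool for functional data since [5]. Optimal rates for functional linear regression are known when the covariance eigenvalues are comparable to a prescribed sequence [4, 6, 12, 21]. The lower bounds in these works keep the law of the covariate fixed, so they do not measure the cost of learning its eigenfunctions. For sub-Gaussian covariates, this cost is bounded from above in [19] under conditions on the spectral gaps. It is also bounded in [13], where the benchmark is the worst bias over a ball. Lower bounds for estimating the eigenspaces of a Gaussian law are given in [20]. Another line of work [7, 8, 9] prescribes no decay rate and assumes only that the eigenvalues form a convex sequence.

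We consider the model

$$Y=\langle\theta,X\rangle+\varepsilon ,\tag{1}$$

where $X$ is a centered random element of $H=L^2([0,1])$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. All $n$ curves of the sample are available, but on average only $u$ responses are. The others are missing at random (MAR), which includes the case of responses missing completely at random (MCAR).

Crambes and Henchiri [8] impute the missing values by a principal components regression on the complete cases. They assume convex eigenvalues, $\mathbb E\|X\|^4<\infty$ and MAR. The error they state is the one that would be expected with known eigenfunctions: $u^{-(1+\alpha)/(2+\alpha)}$ for polynomial smoothness, and $1/u$ up to a logarithm for exponential smoothness. Discarding incomplete cases is known to be efficient in several classical regression models [10, 15]. On the other hand, unlabeled observations can help when the class of regression functions depends on the law of the covariate [16]. This is the situation here, since smoothness is measured in the eigenbasis.

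Our aim is to find the best rates that these assumptions allow. We work under an overlap condition and a moment of order $p\in[4,\infty]$, and we obtain matching upper and lower bounds. When a fixed proportion of the responses is missing and the smoothness is exponential, they read as follows.

- With four moments, the minimax rate is $n^{-1/2}$.
- With bounded curves, it is $n^{-3/5}$. This remains so if the eigenvalues are known and $\theta$ is known to be the first eigenfunction.
- With bounded curves, the best complete case rate is $n^{-3/5}$ under MCAR and $n^{-1/2}$ under MAR.

The last two lower bounds also hold, up to an arbitrarily slowly vanishing factor and along a subsequence, for one model that does not change with $n$. The rates of [8] therefore require additional assumptions. To our knowledge, the minimax rates under convexity are new even without missing data.

Section 2 describes the framework and states the results. Section 3 contains the proofs.

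## 2. Optimal imputation of a missing response

### 2.1. Framework

Let $\Gamma=\mathbb E(X\otimes X)$ have eigenvalues $(\lambda_j)$ and an orthonormal basis of eigenfunctions $(v_j)$. Put $\theta_j=\langle\theta,v_j\rangle$. We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $\delta\in\{0,1\}$ and

$$\mathbb P(\delta=1\mid X,Y)=\pi(X),\qquad \bar\pi=\mathbb E\pi(X)\in(0,1),\qquad u=n\bar\pi .$$

We use the following assumptions.

**(B.1)** The sequence $\lambda_1>\lambda_2>\dots>0$ is convex.

**(B.2)** For a given $p\in[4,\infty]$, we have $\mathbb E\|X\|^p\le1$. For $p=\infty$ this means $\|X\|\le 1$ almost surely.

**(B.3)** $\|\theta\|\le1$, and $\lambda_j\theta_j^2\le\varphi(j)$ for all $j$.

**(B.4)** For a given $\kappa\in[0,(1-\bar\pi)/2]$, we have $|\pi(X)-\bar\pi|\le\kappa\bar\pi$ almost surely.

Assumptions (B.1) and (B.2) with $p=4$ are normalized forms of (A.1) and (A.2) in [8]. Assumption (B.3) is the smoothness class of [8], restricted to the unit ball. Assumption (B.4) is the overlap condition, and $\kappa=0$ is MCAR. Removing (B.4) enlarges the model, so the lower bounds below hold without it.

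An *imputation rule* is a measurable function $Y_{1,imp}=T(X_1;\mathcal D)$ of the curve $X_1$ and of the training data $\mathcal D=(X_i,\delta_i,\delta_iY_i)_{2\le i\le n}$. For a *complete case rule*, the training data are reduced to $\mathcal D=(\delta_iX_i,\delta_i,\delta_iY_i)_{2\le i\le n}$. Formula (8) of [8] defines such a rule. The risk is

$$R(T)=\mathbb E\big[(Y_{1,imp}-\langle\theta,X_1\rangle)^2\mid\delta_1=0\big].$$

We set

$$\gamma=\frac{p-4}{p-2},\qquad \beta=\frac1{4-\gamma}=\frac{p-2}{3p-4},\qquad \omega=\frac{\beta}{1+2\beta}=\frac{p-2}{5p-8}.$$

Expressions in $p$ are read as limits when $p=\infty$. In that case $\gamma=1$, $\beta=1/3$ and $\omega=1/5$.

### 2.2. Two imputation rules

Fix an integer $k\ge1$ and a unit $\ell$. Let $S$ be the average of the operators $X_i\otimes X_i$ over

- all $i\le n$, for the rule $T_k^{all}$;
- the set $\{\ell\}\cup\{i:\delta_i=1\}$, for the complete case rule $T_k^{cc}$.

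Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots$ be the eigenvalues of $S$. The spectral projector $\widehat\Pi=\mathbf 1\{S>\widehat\lambda_{3k+1}\}$ has rank at most $3k$. With $B=u^{1/p}$ and $Z_i=\widehat\Pi X_i\,\mathbf 1\{\|X_i\|\le B\}$, define

$$Y_{\ell,imp}=\langle\widehat\theta_\ell,Z_\ell\rangle,\qquad 
\widehat\theta_\ell=\arg\min_{\vartheta\in H}\ \sum_{i\ne\ell}\delta_i\big(Y_i-\langle\vartheta,Z_i\rangle\big)^2+B^2\|\vartheta\|^2. \tag{2}$$

**Theorem 2.1.** *Assume (B.1), (B.2), (B.4), $\|\theta\|\le1$ and $u\ge1$. Put $\tau_k=\sum_{j>k}\lambda_j\theta_j^2$. There is a constant $C$, depending only on $\sigma$, such that for all $k\ge1$,*

$$R(T_k^{all})\le C\Big\{\tau_k+\frac ku+u^{-(1-2/p)}+(nk^2)^{-\beta}\Big\},$$

$$R(T_k^{cc})\le C\Big\{\tau_k+\frac ku+u^{-(1-2/p)}+(uk^2)^{-\beta}+\frac\kappa k\Big\}.$$

The first two terms are those of Theorem 2.1 in [8]. The third comes from rare large curves. The fourth comes from the estimation of the eigenfunctions. The term $\kappa/k$ appears because the complete cases do not have covariance $\Gamma$.

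### 2.3. Minimax rates

As in [8], we consider two smoothness profiles, with $\alpha>0$. We attach to each its classical rate $\psi$:

$$\varphi_{pol}(j)=j^{-(2+\alpha)},\quad \psi(u)=u^{-\frac{1+\alpha}{2+\alpha}};\qquad\qquad 
\varphi_{exp}(j)=e^{-\alpha j},\quad\psi(u)=\frac{\log u}{\alpha u}.$$

Let $\mathcal R=\inf_T\sup R(T)$, where the supremum is over all models satisfying (B.1)–(B.4) with the given $\bar\pi,p,\varphi,\kappa$. Let $\mathcal R^{cc}$ be the same quantity with the infimum restricted to complete case rules.

**Theorem 2.2.** *Let $\varphi$ be $\varphi_{pol}$ or $\varphi_{exp}$. For all $n>u\ge u_0$, $p\in[4,\infty]$ and $\kappa\in[0,(1-\bar\pi)/2]$,*

$$\mathcal R\asymp\psi(u)+u^{-(1-2/p)}+(nu^2)^{-\frac{p-2}{5p-8}},\tag{3}$$

$$\mathcal R^{cc}\asymp\psi(u)+u^{-\frac{3(p-2)}{5p-8}}+\sqrt{\frac\kappa u}.\tag{4}$$

*The threshold $u_0$ and the implied constants depend only on $\alpha$ and $\sigma$. The rates are attained by $T^{all}_k$ and $T^{cc}_k$ respectively, with $k=\lceil u\rho\rceil$, where $\rho$ is the right-hand side.*

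**Remark 1.** Whenever they exceed $1/u$, the last term of (3) and the last two terms of (4) are obtained on submodels with known eigenvalues and $\theta=v_1$. Hence a faster decay of $\varphi$ cannot remove them.

**Remark 2.** The rules (2) treat all units alike, and the lower bounds are averages over priors that do not depend on the unit. The minimax expected aggregate error over all missing values is therefore of order $n-u$ times (3) or (4). Under MCAR, $R(T)$ is also the prediction error at a new curve. With this reading, the proofs cover the case $u=n$.

**Example 1.** For $p=4$, both (3) and (4) are of order $u^{-1/2}$, whatever $\alpha$, $n$ and $\kappa$. Since $\tau_k\le1/k$, Theorem 2.1 gives this rate with no smoothness at all. For general $p$ and $u\asymp n$,

$$\mathcal R\asymp\psi(n)+n^{-3(p-2)/(5p-8)} .$$

The polynomial rate of [8] is then attainable if and only if $\alpha\le(p-4)/(2p-2)$. For bounded curves the condition is $\alpha\le1/2$.

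**Example 2.** Take bounded curves. Table 1 gives the rates for the three levels of missing data distinguished in [8].

Table 1: Minimax rates for $p=\infty$ and $\varphi=\varphi_{exp}$. In the last column, $\kappa=(1-\bar\pi)/2$.

| | All rules | Complete cases, MCAR | Complete cases, MAR |
|---|---|---|---|
| $1-\bar\pi=a_n\to0$ | $n^{-3/5}$ | $n^{-3/5}$ | $n^{-3/5}+\sqrt{a_n/n}$ |
| $\bar\pi$ fixed | $n^{-3/5}$ | $n^{-3/5}$ | $n^{-1/2}$ |
| $u=o(n)$ | $\frac{\log u}{u}+(nu^2)^{-1/5}$ | $u^{-3/5}$ | $u^{-1/2}$ |

Curves whose response is missing thus carry useful information. They restore the classical rate $\psi(u)$ exactly when $n\gtrsim u^{(1+3\alpha)/(2+\alpha)}$ for $\varphi_{pol}$, and when $n\gtrsim u^3/\log^5u$ for $\varphi_{exp}$.

### 2.4. Lower bounds for a fixed model

The least favourable models in Theorem 2.2 depend on $n$, whereas the statements of [8] concern a fixed model. The next result deals with that setting. Let $m_n$ be the number of missing responses.

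**Theorem 2.3.** *Let $\bar\pi=1/2$ and $p=\infty$. Let $\varphi$ be any positive function and $(h_n)$ any positive sequence tending to zero.*

*(a) For every sequence of rules $(T_n)$, there is one MCAR model satisfying (B.1)–(B.3) for which*
$$\limsup_{n\to\infty}\frac{R(T_n)}{h_nn^{-3/5}}=\infty .$$

*(b) For every $\kappa\in(0,1/4]$ and every sequence of complete case rules $(T_n)$, there is one model satisfying (B.1)–(B.4) for which*
$$\limsup_{n\to\infty}\frac{R(T_n)}{h_nn^{-1/2}}=\infty .$$

*Both statements remain true if the loss is counted only on the event $\{m_n\le3n/4\}$.*

**Remark 3.** For $\varphi=\varphi_{exp}$ and $\lceil\alpha^{-1}\log n\rceil$ components, Theorem 2.1 of [8] would give an error $O(\log n/n)$ in these models. It therefore does not hold under its stated assumptions. Two steps of Section 5.2 in [8] are concerned.

The first is the bound $\lambda_j/(\lambda_j-\lambda_l)\le l/(l-j)$ for $j<l$, taken from [9] and going back to [7]. It is equivalent to $j\lambda_j\ge l\lambda_l$. The convex summable sequence of Section 3.7 violates this for arbitrarily large $j$. Lemma 3.1 below gives a spacing that convexity does imply. The second step treats the complete case covariance as an estimator of $\Gamma$, which MAR does not justify.

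**Remark 4.** The curves in our lower bounds are not Gaussian, and we make no claim about the minimax rate over Gaussian curves. The choice of $k$ in Theorem 2.2 depends on $\alpha,p,\kappa$ but not on $\Gamma$. We do not study data-driven choices.

## 3. Proof of the results

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. Proof of Theorem 2.1

We use a leave-one-out argument in the spirit of [11, 14]. Formula (2) makes sense for every unit $\ell$. The error $\xi_\ell=Y_{\ell,imp}-\langle\theta,X_\ell\rangle$ depends on that unit only through $X_\ell$. By (B.4), we have $(1-\pi(X))/(1-\bar\pi)\le3/2$ and $\pi(X)/\bar\pi\ge1/2$. Hence, by exchangeability,

$$R=\frac{\mathbb E[\xi_1^2(1-\pi(X_1))]}{1-\bar\pi}\le\frac{3\,\mathbb E[\delta_1\xi_1^2]}{\bar\pi}=\frac3u\,\mathbb E\sum_{\ell=1}^n\delta_\ell\xi_\ell^2. \tag{5}$$

Condition on the curves and the indicators. By MAR, the errors $\varepsilon_i$ are independent of them. For either rule, $\widehat\Pi$ is the same for all $\ell$ with $\delta_\ell=1$.

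On these indices, let $f=(\langle\theta,X_i\rangle)_i$, and let $\mathsf H$ be the hat matrix of the ridge regression on the $Z_i$ with penalty $B^2$. It has rank at most $3k$ and eigenvalues in $[0,1]$. Since $\|Z_\ell\|\le B$, the Sherman–Morrison formula gives $\mathsf H_{\ell\ell}\le1/2$ and

$$\xi_\ell=\frac{(\mathsf Hf-f)_\ell+\sum_{i\ne\ell}\mathsf H_{\ell i}\varepsilon_i}{1-\mathsf H_{\ell\ell}} .$$

The conditional expectation of $\sum\delta_\ell\xi_\ell^2$ is thus at most $4\|\mathsf Hf-f\|^2+12\sigma^2k$. Put $Q=I-\widehat\Pi$. Evaluating the noiseless ridge criterion at $\vartheta=\theta$ gives

$$\|\mathsf Hf-f\|^2\le\sum_i\delta_i\langle Q\theta,X_i\rangle^2+\sum_i\delta_i\|X_i\|^2\mathbf 1\{\|X_i\|>B\}+B^2 .$$

By (B.2), $\mathbb E\|X\|^2\mathbf 1\{\|X\|>B\}\le u^{-(1-2/p)}=B^2/u$. Therefore

$$R\le C\Big\{\frac ku+u^{-(1-2/p)}+\frac1u\,\mathbb E\sum_i\delta_i\langle Q\theta,X_i\rangle^2\Big\}. \tag{6}$$

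The last term is handled by two lemmas.

**Lemma 3.1.** *If (B.1) holds and $\sum_j\lambda_j\le1$, then $1/\lambda_l-1/\lambda_j\ge(l-j)/2$ for all $l\ge j$.*

**Lemma 3.2.** *Assume (B.1), (B.2) and $\|\theta\|\le1$. Let $P'$ be a law with a density in $[1-\kappa,1+\kappa]$ with respect to the law of $X$, where $\kappa\le1/2$. Let $S$ be the average of $X_i\otimes X_i$ over $N\ge1$ independent draws from $P'$, and let $Q=\mathbf 1\{S\le\widehat\lambda_{3k+1}\}$. Then, for an absolute constant $C$,*

$$\mathbb E\|S^{1/2}Q\theta\|^2\le C\{\tau_k+(Nk^2)^{-\beta}+\kappa/k\}.$$

For $T_k^{all}$, the projector $Q$ does not depend on the indicators. The last term of (6) is then at most $\frac32\mathbb E\|S^{1/2}Q\theta\|^2$, and we apply Lemma 3.2 with $N=n$ and $\kappa=0$.

For $T_k^{cc}$, condition on the indicators and let $N=\sum\delta_i$. The complete curves are independent with density $\pi/\bar\pi$, and the sum in (6) equals $N\|S^{1/2}Q\theta\|^2$. Lemma 3.2 gives the result, because $\mathbb EN=u$ and $\mathbb EN^{1-\beta}\le u^{1-\beta}$. ∎

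### 3.2. Proof of Lemma 3.1

Let $d=\lambda_j-\lambda_{j+1}$. Convexity gives $\lambda_{j+i}\ge\lambda_j-id$ for $i\ge0$. Hence

$$1\ge\sum_{i\ge0}(\lambda_j-id)_+\ge\int_0^\infty(\lambda_j-xd)_+\,dx=\frac{\lambda_j^2}{2d}.$$

It follows that $1/\lambda_{j+1}-1/\lambda_j\ge d/\lambda_j^2\ge1/2$. Summing over consecutive indices proves the lemma. ∎

### 3.3. Proof of Lemma 3.2

Put $r=(Nk^2)^{-\beta}+12\kappa/k$. We always have $\|S^{1/2}Q\theta\|^2\le\widehat\lambda_{3k+1}$. This eigenvalue vanishes if $k\ge N$, and its expectation is at most $\mathbb E\operatorname{tr}S/(3k)\le1/(2k)$. We may therefore assume $k<N$ and $r\le1/k$. Set

$$\Lambda=\max(\lambda_k,r),\qquad g=\Lambda^2k/24 .$$

Then $\Lambda k\le1$ and $\kappa\le\Lambda k/12$. Moreover,

$$\frac{\kappa^2}{\Lambda k^2}\le r,\qquad\frac{\Lambda^{\gamma-3}}{Nk^2}\le r,\qquad\frac1{Nk\Lambda}\le r. \tag{7}$$

These follow from $\Lambda\ge r$ together with, respectively, $\kappa/k\le r$, $r^{4-\gamma}\ge(Nk^2)^{-1}$, and $r^2\ge(Nk^2)^{-2/3}\ge(Nk)^{-1}$.

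Let $\Gamma'=\mathbb ES$, with eigenelements $(\lambda'_l,v'_l)$ in nonincreasing order, and let $\Delta=S-\Gamma'$. We have $(1-\kappa)\Gamma\preceq\Gamma'\preceq(1+\kappa)\Gamma$. Apply Hölder's inequality to

$$\langle X,w\rangle^2\|X\|^2\le|\langle X,w\rangle|^{2\gamma}\|w\|^{2-2\gamma}\|X\|^{4-2\gamma},$$

noting that $(4-2\gamma)/(1-\gamma)=p$. For deterministic $w$ this gives the first of the bounds

$$\mathbb E\|\Delta w\|^2\le\frac2N\|\Gamma'^{1/2}w\|^{2\gamma}\|w\|^{2-2\gamma},\qquad\mathbb E\|\Delta\|_{HS}^2\le\frac2N. \tag{8}$$

The second follows from $\mathbb E\|X\|^4\le 1$.

*Step 1: a perturbation inequality.* We use the integral solution of Sylvester's equation (see [2, Section VII.2]). Let $G_1,G_2$ be positive compact operators, and let $0\le x\le\Lambda-g$. Let $w$ belong to the range of $\mathbf 1\{G_1\ge x+g\}$, with $\|w\|\le1$. Let $P$ be the spectral projector of $G_2$ on a subset of $[0,x]$. Put $w_t=e^{-t(G_1-x)}w$. Then

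$$\|w_t\|\le e^{-tg},\qquad\|G_1^{1/2}w_t\|^2\le\sup_{y\ge0}(\Lambda+y)e^{-2t(g+y)}\le(\Lambda+1/t)e^{-2tg}.$$

The derivative of $e^{t(G_2-x)}Pw_t$ is $e^{t(G_2-x)}P(G_2-G_1)w_t$, and $\|e^{t(G_2-x)}P\|\le1$. Hence

$$\|Pw\|\le\int_0^\infty\|P(G_2-G_1)w_t\|\,dt. \tag{9}$$

Since $g\le\Lambda$, we also have, for $0\le a\le1$,

$$\int_0^\infty\|G_1^{1/2}w_t\|^a\|w_t\|^{1-a}dt\le\int_0^\infty(\Lambda^{a/2}+t^{-a/2})e^{-tg}dt\le\frac{3\Lambda^{a/2}}g. \tag{10}$$

*Step 2: from $\Gamma$ to $\Gamma'$.* Let $\theta'=\mathbf 1\{\Gamma\ge\Lambda\}\theta$. Considering the two possible values of $\Lambda$, we get

$$\mathbb E\|S^{1/2}(\theta-\theta')\|^2\le\tfrac32(\tau_k+r).$$

Let $P=\mathbf 1\{\Gamma'<\Lambda-g\}$ and $\theta''=(I-P)\theta'$. For a unit vector $y$ in the range of $P$, the bound on the density gives

$$|\langle y,(\Gamma'-\Gamma)w\rangle|\le\kappa\|\Gamma^{1/2}y\|\|\Gamma^{1/2}w\|\le\kappa\sqrt{2\Lambda}\,\|\Gamma^{1/2}w\| .$$

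Apply (9) and (10) with $(G_1,G_2)=(\Gamma,\Gamma')$, $x=\Lambda-g$ and $a=1$. We obtain $\|P\theta'\|\le C\kappa\Lambda/g$. By (7),

$$\mathbb E\|S^{1/2}(\theta'-\theta'')\|^2\le\Lambda\|P\theta'\|^2\le\frac{C\kappa^2}{\Lambda k^2}\le Cr .$$

As $Q$ commutes with $S$, it remains to prove that $\mathbb E\|S^{1/2}Q\theta''\|^2\le Cr$.

*Step 3: from $\Gamma'$ to $S$.* From now on $x=\Lambda-2g$ and $\Omega=\{\widehat\lambda_{3k+1}\le x\}$. On $\Omega$,

$$\|S^{1/2}Q\theta''\|^2\le\Lambda\|\mathbf 1\{S\le x\}\theta''\|^2 .$$

Apply (9) with $(G_1,G_2)=(\Gamma',S)$ and $w=\theta''$. The vectors $w_t$ are deterministic. Minkowski's inequality, (8), and (10) with $a=\gamma$ give

$$\mathbb E\big[\|S^{1/2}Q\theta''\|^2\mathbf 1_\Omega\big]\le\frac{C\Lambda^{1+\gamma}}{Ng^2}\le\frac{C\Lambda^{\gamma-3}}{Nk^2}\le Cr .$$

*Step 4: the complement of $\Omega$.* For $l>2k$, Lemma 3.1 gives $1/\lambda_l\ge1/\Lambda+(l-k)/2$. Therefore $\Lambda-\lambda_l\ge\frac13\min\{\Lambda^2(l-k),\Lambda\}$. Also $\lambda'_l\le\lambda_l+\kappa\Lambda$ and $2g+\kappa\Lambda\le\Lambda^2k/6$. Thus

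$$x-\lambda'_l\ge\tfrac16\min\{\Lambda^2(l-k),\Lambda\},\qquad l>2k. \tag{11}$$

On $\Omega^c$, the operator $S$ has $3k+1$ orthonormal eigenvectors $\widehat v_i$ with $\widehat\lambda_i>x$. They satisfy the identity

$$(\widehat\lambda_i-\lambda_l')\langle\widehat v_i,v'_l\rangle=\langle\widehat v_i,\Delta v'_l\rangle,$$

which also underlies the bounds of [17]. Their squared coordinates on $v'_1,\dots,v'_{2k}$ sum to at most $2k$. By Bessel's inequality, on $\Omega^c$,

$$k\le\sum_{l>2k}\frac{\|\Delta v'_l\|^2}{(x-\lambda'_l)^2}.$$

Markov's inequality, (8), (11) and $\Lambda k\le1$ now give

$$\mathbb P(\Omega^c)\le\frac C{Nk}\Big(\frac{\Lambda^\gamma}{\Lambda^4k}+\frac1{\Lambda^2}\Big)\le\frac{C\Lambda^{\gamma-4}}{Nk^2}.$$

By Weyl's inequality,

$$\widehat\lambda_{3k+1}\le\lambda'_{2k+1}+\|\Delta\|_{HS}/\sqrt k\le\Lambda+\|\Delta\|_{HS}/\sqrt k .$$

Every $y\ge0$ satisfies $y\le2\Lambda+2(y-\Lambda)_+^2/\Lambda$. Hence, by (7) and (8),

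$$\mathbb E\big[\|S^{1/2}Q\theta''\|^2\mathbf 1_{\Omega^c}\big]\le\mathbb E\big[\widehat\lambda_{3k+1}\mathbf 1_{\Omega^c}\big]\le2\Lambda\,\mathbb P(\Omega^c)+\frac4{Nk\Lambda}\le Cr .\qquad∎$$

### 3.4. Proof of Theorem 2.2

*Upper bounds.* Let $k=\lceil u\rho\rceil$. For $u\ge u_0$ we have $\rho\ge\psi(u)\ge1/u$. Hence $k/u\le2\rho$ and $\tau_k\le C\psi(u)$. Write $\nu=n$ for (3) and $\nu=u$ for (4). Since $\rho\ge(\nu u^2)^{-\omega}$,

$$(\nu k^2)^{-\beta}\le(\nu u^2)^{-\beta}\rho^{-2\beta}\le\rho .$$

For (4) we also have $\kappa/k\le\rho$, and $u^{-(1-2/p)}\le u^{-3\omega}$ because $p\ge4$. Theorem 2.1 gives the upper bounds.

*Tools for the lower bounds.* Fix an orthonormal basis $(e_j)$ of $H$, and let $(\eta_j)$ denote independent uniform signs. We use models $\mathbb P_s$ indexed by finite or infinite sign sequences $s$. The symbol $\operatorname{Ave}_s$ denotes the average over independent uniform signs. The risk under $\mathbb P_s$ is $\mathbb E_sL_s$, where

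$$L_s=\int\big(T(x;\mathcal D)-\langle\theta_s,x\rangle\big)^2\,\mathbb P_s(X\in dx\mid\delta=0).$$

The first lemma is a version of Assouad's lemma in which the law of $X$ may vary and the rule may be nonlinear.

**Lemma 3.3.** *Let $P_*$ be the law of $\sum_j\sqrt{D_j}\,\eta_je_j$, where the $D_j\ge0$ are summable. Let $I$ be a finite set of indices with $D_l>0$. Assume, for all $s$ and all $l\in I$, that:*

- *$\mathbb P_s(X\in\cdot\mid\delta=0)\ge\frac12P_*$;*
- *$\langle\theta_s,e_l\rangle=s_l\vartheta_l$, where $\vartheta_l>0$ does not depend on $s$;*
- *reversing $s_l$ changes the law of $\mathcal D$ by at most $\mathcal K$ in Kullback–Leibler divergence.*

*Then, for every rule, there are signs $\widehat s_l(\mathcal D)$ such that*

$$L_s\ge\frac12\sum_{l\in I}D_l\vartheta_l^2\,\mathbf 1\{\widehat s_l\ne s_l\},\qquad\operatorname{Ave}_s\mathbb P_s(\widehat s_l\ne s_l)\ge\frac{e^{-\mathcal K}}4 .$$

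A *block* of a sequence $\lambda$ is an interval $\{j_0,\dots,j_0+2K\}$, with $K$ a positive multiple of $4$, such that

$$\lambda_{j_0+i}=\Lambda-ib\quad(0\le i\le2K),\qquad t:=Kb/\Lambda\le1/8 .$$

The second lemma hides the leading eigenfunction of each block while keeping all eigenvalues unchanged.

**Lemma 3.4.** *Let $\lambda$ satisfy (B.1) and $\sum\lambda_j\le1/8$. Take finitely or countably many disjoint blocks. Give each an amplitude $a>0$ with $a^2\Lambda\le\varphi(j_0)$, and assume $\sum a^2\le1$. Consider either of the following cases.*

*(i) There is a single block, or $p=\infty$. Put $\nu=n$ for arbitrary rules and $\nu=u$ for complete case rules, and let*
$$\mathcal K=12\,\nu\,(4\Lambda)^{p/(p-2)}t^2+\frac{12u\Lambda}{\sigma^2K}.$$

*(ii) The blocks satisfy $\sum t\le\kappa/6$, only complete case rules are considered, and $\mathcal K=12u\Lambda/(\sigma^2K)$.*

*Then there are models $\mathbb P_s$ with eigenvalues $\lambda$ that satisfy (B.1)–(B.4) and have the following property. For every block and every rule, there is a function $W(s,\mathcal D)\in[0,1]$ such that*

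$$L_s\ge\frac{a^2\Lambda}{384}\,W,\qquad\operatorname{Ave}_s\mathbb E_sW\ge\frac{e^{-\mathcal K}}4 .$$

*The models depend on $(n,u)$ only through $\bar\pi$. In case (i) they are MCAR.*

It suffices to bound the minimax risks from below by each term of (3) and (4) separately.

*The term $\psi(u)$.* This is the classical argument. Let $k=\lfloor u\psi(u)\rfloor$. For $u\ge u_0$ we have $1\le k\le\sqrt u$ and $\varphi(k)\ge1/u$. Take MCAR and

$$\lambda_j=\frac1{2k}\Big(1-\frac1{2k}\Big)^{j-1},\qquad X=\sum_j\sqrt{\lambda_j}\,\eta_je_j,\qquad\theta_s=\sum_{j\le k}\frac{s_je_j}{\sqrt{4u\lambda_j}} .$$

Then $\|X\|=1$. Since $\lambda_j\ge1/(4k)$ for $j\le k$, we have $\|\theta_s\|^2\le k^2/u\le1$. Lemma 3.3 applies with $\mathcal K=1/(2\sigma^2)$ and gives the lower bound $ck/u$.

*The term $u^{-(1-2/p)}$.* Take MCAR, $\theta=\pm e_1$ and

$$X=\zeta u^{1/p}\sum_j2^{-j/2}\eta_je_j,$$

where $\zeta$ is an independent Bernoulli variable with mean $1/u$. The assumptions hold for $u\ge u_0$, and $\lambda_1=u^{-(1-2/p)}/2$. With probability $(1-1/n)^{n-1}\ge1/e$, all complete training curves vanish. On this event the data have the same law under both signs. The average risk is therefore at least $\lambda_1/e$.

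*The remaining terms.* Let $\rho=(\nu u^2)^{-\omega}$ in case (i), and $\rho=\sqrt{\kappa/u}$ in case (ii). In both cases $u\rho^2\le1$. We may assume $u\rho\ge1$, since otherwise $\rho\le\psi(u)$. Put

$$K=4\lceil u\rho\rceil,\qquad M=\lceil32/\rho\rceil,\qquad\Lambda=\frac1{12M}\in\Big[\frac\rho{400},\frac\rho4\Big],$$

$$\lambda_j=\Lambda\Big(1-\frac{j-1}{2M}\Big)\quad(j\le M+1),\qquad\lambda_j=\frac\Lambda2\Big(1-\frac1M\Big)^{j-M-1}\quad(j\ge M+1).$$

This sequence satisfies (B.1), and its sum is at most $\frac32M\Lambda=\frac18$. The interval $\{1,\dots,2K+1\}$ is a block, with $t=K/(2M)\le u\rho^2/8$. For $u\ge u_0$ we have $\Lambda\le\varphi(1)$, so we can take $a=1$. Also $u\Lambda/K\le1$.

In case (i), since $4+p/(p-2)=1/\omega$,

$$\nu(4\Lambda)^{p/(p-2)}t^2\le\nu u^2\rho^{1/\omega}=1 .$$

In case (ii), $t\le\kappa/8$. Thus Lemma 3.4 applies in both cases with $\mathcal K\le12+12/\sigma^2$, and it gives the lower bound $c\rho$. ∎

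### 3.5. Proof of Lemma 3.3

If $T(\cdot\,;\mathcal D)\notin L^2(P_*)$, then $L_s=\infty$, and we set $\widehat s_l=1$. Otherwise, let $\widehat s_l$ be the sign of the coefficient of $T(\cdot\,;\mathcal D)$ on the function $x\mapsto\langle x,e_l\rangle/\sqrt{D_l}$, with the sign of zero taken to be $1$.

These functions are orthonormal in $L^2(P_*)$. The corresponding coefficient of $\langle\theta_s,\cdot\rangle$ is $s_l\vartheta_l\sqrt{D_l}$. Bessel's inequality gives the first claim.

For the second claim, fix the other signs and use the inequality $\int\min(dP,dQ)\ge\frac12e^{-KL(P,Q)}$, which holds for any two probability measures [18, Lemma 2.6]. ∎

### 3.6. Proof of Lemma 3.4

Consider one block. Rename the basis vectors with indices $j_0,\ j_0+K+1,\dots,j_0+2K$ as $e_0,e_1,\dots,e_K$. The covariance is modified only on such spans. On every other basis vector it is diagonal, with entry $\lambda_j$.

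*Step 1: two matrices with prescribed eigenvalues.* We use the classical construction from interlacing data (see [3]). For $1\le l\le K$, put

$$\mu_l=\Lambda-(K+l)b,\qquad d_l=\mu_l+\frac b2,\qquad c_l=\frac12\prod_{i\le K,\ i\ne l}\Big(1+\frac1{2(i-l)}\Big).$$

Then $Kb\le\Lambda-d_l\le2Kb$ and $d_l\ge3\Lambda/4$. The partial fraction decomposition

$$\prod_{l=1}^K\frac{x-\mu_l}{x-d_l}=1+\sum_{l=1}^K\frac{bc_l}{x-d_l} \tag{12}$$

shows, on letting $x\to\infty$, that $\sum c_l=K/2$. The $c_l$ are positive and decreasing in $l$, so $c_l\le K/(2l)$. For $l\le K/2$, pairing the factors with indices $l\pm i$ gives

$$c_l\ge\frac12\prod_{i\ge1}\Big(1-\frac1{4i^2}\Big)\ge\frac14 .$$

Hence $1/4\le c_l\le2$ on the set $I=\{l:K/4<l\le K/2\}$.

Define

$$d_0=\Lambda-\frac{Kb}2,\qquad w_l=\sqrt{bc_l(\Lambda-d_l)},\qquad z_l=\frac{w_l}{\sqrt{d_l}},\qquad z_0=\Big(d_0-\sum_{l\ge1}z_l^2\Big)^{1/2}.$$

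We have

$$\sum_{l\ge1}w_l^2\le t^2\Lambda^2,\qquad\sum_{l\ge1}z_l^2\le\frac43t^2\Lambda,\qquad\frac\Lambda2\le z_0^2\le\Lambda. \tag{13}$$

With $w=(w_1,\dots,w_K)$ and $z=(z_0,\dots,z_K)$, let

$$A=\begin{pmatrix}d_0&w^\top\\ w&\operatorname{diag}(d_1,\dots,d_K)\end{pmatrix},\qquad A'=\operatorname{diag}(0,d_1,\dots,d_K)+zz^\top .$$

Both matrices have characteristic polynomial

$$\Big(x-d_0-\sum_{l\ge1}\frac{w_l^2}{x-d_l}\Big)\prod_{l\ge1}(x-d_l).$$

Multiplying (12) by $x-\Lambda$ shows that this equals $(x-\Lambda)\prod_l(x-\mu_l)$. So both matrices have exactly the eigenvalues $\lambda_{j_0},\lambda_{j_0+K+1},\dots,\lambda_{j_0+2K}$.

Eigenvectors of $A$ and $A'$ for the eigenvalue $\Lambda$ are, respectively,

$$\Big(1,\ \Big(\frac{w_l}{\Lambda-d_l}\Big)_l\Big)\qquad\text{and}\qquad\sqrt\Lambda\,\Big(\frac{z_0}\Lambda,\ \Big(\frac{z_l}{\Lambda-d_l}\Big)_l\Big).$$

In both, the square of coordinate $0$ lies in $[1/2,1]$. The square of coordinate $l\ge1$ lies in $[c_l/(2K),\,4c_l/(3K)]$. The squared norms thus lie in $[1/2,2]$. In either case the normalized eigenvector $y$ has positive entries and satisfies

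$$\frac1{16K}\le y_l^2\le\frac6K,\qquad l\in I. \tag{14}$$

Attach signs $s_1,\dots,s_K$ to the block, and let $J_s=\operatorname{diag}(1,s_1,\dots,s_K)$. We shall give $X$ the covariance $J_sA'J_s$ in case (i) and $J_sAJ_s$ in case (ii). We let $\theta_s$ be the sum over the blocks of the vectors $aJ_sy$. Each $J_sy$ is a unit eigenfunction for the eigenvalue $\lambda_{j_0}$ of its block. Hence (B.1) and (B.3) hold for every $s$.

*Step 2: the law in case (i).* Take $\pi\equiv\bar\pi$. Give each block the weight $q=(4\Lambda)^{p/(p-2)}\le4\Lambda$, and put $q_*=1-\sum q\ge1/2$.

With probability $q$, the curve is drawn from the corresponding block as

$$X=\frac{\eta_0}{\sqrt q}\Big(z_0e_0+\frac1{2t}\sum_{l=1}^Kz_l\eta'_le_l\Big).$$

Here the $\eta_l'$ are independent signs with means $2ts_l$, and $\eta_0$ is an independent uniform sign. With probability $q_*$, the curve is drawn from the law $P_*$ of Lemma 3.3. On each block we choose

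$$D_0=0,\qquad q_*D_l=d_l+z_l^2-\frac{z_l^2}{4t^2}\quad(1\le l\le K),$$

and for the other basis vectors we choose $q_*D_j=\lambda_j$. By (13), $D_l\ge\Lambda/3$ for $1\le l\le K$. The mixture is centered. Adding the contributions of its components shows that its covariance on the block is $J_sA'J_s$.

Under $P_*$ we have $\|X\|^2\le1/4$. In the block component, (13) gives $\|X\|^2\le4\Lambda/(3q)$. For $p=\infty$ it follows that $\|X\|\le1$. For finite $p$ and a single block, $\mathbb E\|X\|^p\le4^{-p/2}+3^{-p/2}\le1$. So (B.2) holds.

Now reverse $s_l$, with $l\in I$. By joint convexity of the divergence and the data processing inequality, the divergence between the two laws of $X$ is at most

$$q\cdot2t\log\frac{1+2t}{1-2t}\le12qt^2 .$$

The rule sees on average at most $\nu$ training curves. The coefficient changes by $\pm2ay_le_l$, and $\mathbb E_s\langle X,e_l\rangle^2\le\Lambda$. By (14), the responses add at most

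$$\frac{u\cdot4a^2y_l^2\Lambda}{2\sigma^2}\le\frac{12u\Lambda}{\sigma^2K}. \tag{15}$$

The total divergence is at most $\mathcal K$.

*Step 3: the law in case (ii).* Define $P_*$ by $D_l=d_l$ for $0\le l\le K$ on each block, and by $D_j=\lambda_j$ for the other basis vectors. Under $P_*$ we have $\|X\|^2=\sum\lambda_j\le1$, and the signs $\eta_j$ are functions of $X$.

On each block, choose $\chi_l\in(0,\tfrac{\pi}{2})$ with $\tan\chi_l=w_l/(t\sqrt{d_0d_l})$. By (13), $\sum\tan^2\chi_l\le2$, and so $\prod\cos\chi_l\ge1/e$. Put

$$F_s=\sum_{\text{blocks}}\frac{t}{\prod_l\cos\chi_l}\ \eta_0\sin\Big(\sum_{l=1}^K\chi_ls_l\eta_l\Big).$$

Then $|F_s|\le3\sum t\le\kappa/2$, and $F_s$ has mean zero under $P_*$. Let $X$ have density $1+F_s$ with respect to $P_*$, and let

$$\pi_s=\frac{\bar\pi}{1+F_s}.$$

The function $F_s$ is even, so $X$ is centered. Each summand of $F_s$ is odd in $\eta_0$ and odd in $(\eta_1,\dots,\eta_K)$. It therefore changes only the second moments $\mathbb E_s\eta_0\eta_l$, $1\le l\le K$, of its own block. Under $P_*$,

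$$\mathbb E\Big[\eta_l\sin\Big(\sum_i\chi_is_i\eta_i\Big)\Big]=s_l\tan\chi_l\prod_i\cos\chi_i .$$

Hence $\mathbb E_s\langle X,e_0\rangle\langle X,e_l\rangle=s_lw_l$, and the covariance on the block is $J_sAJ_s$.

We have $\mathbb E_s\pi_s(X)=\bar\pi$ and $|\pi_s/\bar\pi-1|\le2|F_s|\le\kappa$. In particular $\pi_s\le1$, and (B.4) holds.

Given $\delta=1$, the curve has law $P_*$ for every $s$. Only the responses therefore contribute to the divergence between complete case samples, and (15) bounds their contribution. Given $\delta=0$, the curve has density $1+F_s/(1-\bar\pi)\ge3/4$ with respect to $P_*$.

*Step 4: conclusion.* In both cases Lemma 3.3 applies to the set $I$, with $D_l\ge\Lambda/3$ and $\vartheta_l^2=a^2y_l^2\ge a^2/(16K)$. Since $|I|=K/4$, the lemma follows with

$$W=\frac1{|I|}\sum_{l\in I}\mathbf 1\{\widehat s_l\ne s_l\}.\qquad∎$$

### 3.7. Proof of Theorem 2.3

Let $M_0=1$. We choose integers $n_1<n_2<\dots$ recursively, and set

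$$K_r=4\lceil n_r^{2/5}\rceil,\quad M_r=\lceil n_r^{3/5}\rceil\qquad\text{for (a)},$$

$$K_r=4\lceil n_r^{1/2}\rceil,\quad M_r=\lceil2^{r+4}K_r/\kappa\rceil\qquad\text{for (b)}.$$

We take $n_r$ large enough that $M_r\ge8M_{r-1}$ and $M_r\ge16K_r$. Define

$$\lambda_j=\sum_{r\ge1}\frac{2^{-r-2}}{M_r}\Big(1-\frac j{M_r}\Big)_+ .$$

This sequence satisfies (B.1), has sum at most $1/8$, and is affine on each interval $[M_{r-1},M_r]$. Let $-b_r$ be its slope there, and let $\Lambda_r=\lambda_{M_{r-1}}$. A term by term comparison gives

$$\frac{2^{-r-3}}{M_r}\le\Lambda_r\le\frac1{M_r},\qquad\frac{b_r}{\Lambda_r}\le\frac2{M_r}.$$

In particular $(j+1)\lambda_{j+1}>j\lambda_j$ at each $j=M_{r-1}$, as announced in Remark 3.

The intervals $\{M_{r-1},\dots,M_{r-1}+2K_r\}$ are disjoint blocks, with $t_r\le2K_r/M_r$. In case (b), $\sum t_r\le\kappa/8$. We choose the amplitudes by

$$a_r^2=2^{-r}\min\{1,\varphi(M_{r-1})\}.$$

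Apply Lemma 3.4, using case (i) for (a) and case (ii) for (b). The resulting models do not depend on $n$. Consider block $r$ at sample size $n_r$. The ratio $n_r/(M_rK_r)$ is bounded in both cases, and $n_rK_r^2/M_r^3$ is bounded in case (a). So $\mathcal K$ is bounded by a constant depending only on $\sigma$. We obtain functions $W_r\in[0,1]$ such that

$$L_s\ge\frac{a_r^2\Lambda_r}{384}\,W_r,\qquad\operatorname{Ave}_s\mathbb E_sW_r\ge c .$$

Let $\varrho_n=n^{-3/5}$ in case (a) and $\varrho_n=n^{-1/2}$ in case (b). Then $a_r^2\Lambda_r\ge c_r'\varrho_{n_r}$, where $c'_r>0$ depends only on $r$, $M_{r-1}$, $\varphi$ and $\kappa$. Since $c'_r$ is fixed before $n_r$, we may also require $h_{n_r}\le c'_r/r$.

We finish with the Fatou argument used for individual lower bounds in [1]. Given $\delta_1=0$, the event $E_r=\{m_{n_r}\le3n_r/4\}$ is determined by $\mathcal D$. Its probability tends to one and does not depend on $s$. The numbers $\mathbb E_s[W_r\mathbf 1_{E_r}]$ lie in $[0,1]$, so

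$$\operatorname{Ave}_s\limsup_r\mathbb E_s[W_r\mathbf 1_{E_r}]\ge\limsup_r\operatorname{Ave}_s\mathbb E_s[W_r\mathbf 1_{E_r}]\ge c .$$

Hence there is one sequence $s$ such that $\mathbb E_s[W_r\mathbf 1_{E_r}]\ge c/2$ for infinitely many $r$. For this model and these $r$,

$$R(T_{n_r})\ge\mathbb E_s[L_s\mathbf 1_{E_r}]\ge\frac{c\,r}{768}\,h_{n_r}\varrho_{n_r},$$

which proves the theorem. ∎
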